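# Consensus from Random Initial Data under Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a large first-order cooperative system in which every link satisfies the Persistent Excitation condition with parameters $\mu<T$. The initial positions are bounded and i.i.d., and the link schedule does not depend on them. On the real line, for a positive influence function that is even and analytic, we determine the largest expected time to approach consensus, up to an additive constant. If the influence function is constant or the initial law is symmetric, the rate is the one obtained by reducing all interactions by the factor $\mu/T$. In every other case it equals the worst-case rate, which is exponentially small in $T$ for fixed $\mu/T$.

## I. INTRODUCTION

Convergence estimates for multi-agent systems with failing links are usually proved for the worst initial configuration, while simulations usually start from random ones. This article asks when the two give different rates.

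We study $N\ge2$ agents in $\mathbb R^d$ evolving by
$$\dot x_i=\frac1N\sum_{j=1}^N M_{ij}(t)\,f(x_j-x_i),\qquad f(z):=\phi(|z|)\,z. \tag{1}$$
Here $\phi$ is the influence function. The *schedule* $M:[0,\infty)\to[0,1]^{N\times N}$ is measurable and need not be symmetric. We set $\mathcal D(t):=\max_{i,j}|x_i(t)-x_j(t)|$ and $\tau_\varepsilon:=\inf\{t\ge 0:\mathcal D(t)\le\varepsilon\}$.

**Definition 1.1 (Persistent excitation).** Fix $0<\mu<T$. We denote by $\mathcal P_N$ the set of schedules such that
$$\int_t^{t+T}M_{ij}(s)\,ds\ge\mu\qquad\text{for all } i,j \text{ and } t\ge0. \tag{PE}$$

Ancona, Bentaibi and Rossi [1] proved that (PE) implies consensus when $\phi$ is positive and Lipschitz. They also simulated (1) from positions drawn uniformly in $[0,1]$. For both linear and nonlinear dynamics, the average of $\tau_\varepsilon$ behaved as if $M_{ij}$ were the constant $\mu/T$, and they left this observation for future work. We ask: *for which influence functions and initial laws is this uniform reduction guaranteed on average, whatever the schedule?*

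Explicit rates under (PE) and its variants are given in [2]–[5]. For the linear system, for instance, [3] obtains the contraction factor $1-\frac12\frac{\mu}{N+\mu}e^{-2T}$ per window. Such bounds cover all initial data, and switching is known to allow very slow worst cases [6], [7]. Random initial opinions are known to speed up linear averaging driven by Poisson clocks [8], [9]. The closest nonlinear result is [10]. It shows that, on a fixed dense graph with asymptotically equal degrees, i.i.d. data follow the uniformly reduced dynamics up to times of order $\log N$. Under (PE) the degrees can be very different at each instant, and we will see that this changes the answer.

**Definition 1.2 (Average rate).** Let the $x_i(0)$ be independent with law $\nu$. The *average rate* is $\gamma$ if there is $C$ such that, for every $\varepsilon\in(0,1)$ and all $N\ge N_0(\varepsilon)$,
$$\Big|\sup_{M\in\mathcal P_N}\mathbb E\,\tau_\varepsilon-\frac1\gamma\log\frac1\varepsilon\Big|\le C .$$

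Thus the schedule may depend on $\phi,\nu,N,\varepsilon$, but not on the sampled positions.

There are two natural candidates for $\gamma$. Let $W(t)$ be the supremum of $\mathcal D(t)$ for the linear system $\phi\equiv\phi(0)$, over all $N$, all $M\in\mathcal P_N$ and all $x(0)\in[0,1]^N$. It is non-increasing and submultiplicative. The *reduced rate* and the *worst-case rate* are
$$\gamma_0:=\phi(0)\frac\mu T,\qquad \gamma_*:=-\lim_{t\to\infty}\frac{\log W(t)}t .$$
They never coincide. By Proposition 2.1, for every integer $n\ge 2T/(T-\mu)$,
$$e^{-\phi(0)T}\le\frac{\gamma_*}{\gamma_0}\le\frac{n}{n-1+e^{\phi(0)T/(2n^2)}}<1. \tag{2}$$

Our main result is the following.

**Theorem 1.1.** *Let $d=1$ and $0<\mu<T$. Assume:*

**(H1)** *The support $K$ of $\nu$ is compact, with diameter $\ell>0$.*

**(H2)** *The function $\phi$ is Lipschitz, and positive on $[0,\ell]$.*

**(H3)** *The function $r\mapsto\phi(|r|)$ is real analytic near $[-\ell,\ell]$.*

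*If $\phi$ is constant on $[0,\ell]$, or $\nu$ is symmetric about its mean, the average rate is $\gamma_0$. In all other cases it is $\gamma_*$.*

For nonlinear dynamics, then, the uniform reduction depends on the reflection symmetry of the initial law, which the uniform law used in [1] happens to have. Any asymmetry lets a schedule that never observes the agents achieve the worst-case rate.

In general dimension, symmetry is replaced by *neutrality* (Definition 2.1). It means that no schedule can move the barycenter of a large group of agents chosen in advance.

**Theorem 1.2.** *Let $d\ge1$ and $0<\mu<T$, and assume (H1)–(H2).*

*(a) If $\nu$ is neutral, the average rate is $\gamma_0$. Moreover, there is $C=C(\phi,\nu,\mu,T)$ such that for all $N$, $M\in\mathcal P_N$ and $t\geq 0$,*
$$\mathbb E\,\mathcal D(t)\le C\big(e^{-\gamma_0t}+N^{-1/2}e^{-\gamma_*t}\big). \tag{3}$$

*(b) If $\nu$ is not neutral, there is $T_0=T_0(\phi,\nu)\geq 0$ such that the average rate is $\gamma_*$ whenever $T-\mu>T_0$. Under (H3) one can take $T_0=0$.*

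We borrow two classical tools: the coupling with independent particles from the theory of propagation of chaos [10], [11], and the closure of an output under Lie derivatives from nonlinear observability [12].

The article is organized as follows. Section II studies two auxiliary models and classifies neutral laws on the real line. Section III proves the theorems. Section IV gives examples, and Section V lists the questions that remain.

## II. TWO AUXILIARY MODELS

We assume (H1)–(H2) throughout. After rescaling time and translating space, $\phi(0)=1$ and $\nu$ has mean $0$. We write $\rho:=\mu/T=\gamma_0$. The constants $c,C>0$ may change from line to line, and depend only on $\phi,\nu,\mu,T$.

The remainder $\tilde f(z):=f(z)-z$ vanishes at $0$ and satisfies
$$|\tilde f(z)-\tilde f(z')|\le C(|z|+|z'|)\,|z-z'|. \tag{4}$$
For a finite family $v=(v_i)$, we denote by $\bar v$ its mean, by $\operatorname{diam}v$ its diameter, and by $J(v)$ the mean of the $|v_i-\bar v|$.

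### A. The linear model

For $\phi\equiv1$, system (1) reads $\dot x=-Lx$, where $L=\operatorname{diag}(\delta_i)-M/N$ and $\delta_i:=\frac1N\sum_jM_{ij}$. Its transition matrix $\Phi(t,s)$ is stochastic. For $M\in\mathcal P_N$ we have
$$e^{-\int_s^t\delta_i}\le Ce^{-\rho(t-s)},\qquad \operatorname{diam}\Phi(t,s)v\le W(t-s)\operatorname{diam}v. \tag{5}$$
By projection on lines, the second bound also holds for data in $\mathbb R^d$. Submultiplicativity gives $W(t)\ge e^{-\gamma_*t}$.

**Proposition 2.1.** *The bounds (2) hold.*

*Proof.* The lower bound is the standard Dobrushin argument. The matrix $e^t\Phi(t,0)$ solves a linear equation with generator $I-L$, and $I-L\ge M/N\ge0$ entrywise. Hence all entries of $\Phi(T,0)$ are at least $\mu e^{-T}/N$. This gives $W(T)\le1-\mu e^{-T}$, so $\gamma_*\ge\rho e^{-T}$.

For the upper bound we use a relay, in the spirit of the slow switching example in [7]. Take $2n$ agents $(k,\pm)$, $k\in\mathbb Z/n$, starting at $\pm1$. In the slot $[kT/n,(k+1)T/n)$, $k\ge0$, use these weights:

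- the agents $(k,\pm)$ listen to nobody;
- each agent $(k+1,\pm)$ listens only to the agent $(k,\pm)$ of the same sign, with weight $1$;
- every other agent gives weight $\rho n/(n-2)\le1$ to everybody.

This $T$-periodic schedule satisfies (PE). The positions keep the form $\pm u_k$ with $u_k>0$. Let $b_k$ be the value of $u_{k \bmod n}$ during slot $k$. This value decays by $e^{-\mu}$ over the next $n-2$ slots, and then relaxes toward its predecessor for one slot. With $q:=e^{-T/(2n^2)}$, we get
$$b_{k+n}=(1-q)\,b_{k+n-1}+qe^{-\mu}b_k .$$
Let $\theta>0$ solve $(1-q)e^\theta+qe^{n\theta-\mu}=1$. By induction, $e^{k\theta}b_k\ge\min_{j<n}b_j>0$, so $\gamma_*\le n\theta/T$. Convexity of the exponential gives $(1-q)\theta+q(n\theta-\mu)\le0$. Hence $\gamma_*\le\rho\, nq/(1-q+nq)$. $\square$

The next lemma converts any disagreement into any prescribed one, at a fixed cost.

**Lemma 2.1.** *There is $\kappa=\kappa(\mu,T)>0$ with the following property. Let $y\in\mathbb R^n$ and $v\in[0,1]^p$, and let $M^*\in\mathcal P_p$ have transition matrix $\Phi^*$. Consider $np$ agents with $x_{a\alpha}(0)=y_a$. There is $\hat M\in\mathcal P_{np}$ for which the averages $X_\alpha:=\frac1n\sum_ax_{a\alpha}$ of the linear model satisfy*
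$$X(3T+t)=\text{const}+\kappa J(y)\,\Phi^*(t,0)v,\qquad t\ge0 .$$
*Switching at any time from a schedule of $\mathcal P_{np}$ to the beginning of $\hat M$ preserves (PE).*

*Proof.* Let $s_a:=\operatorname{sgn}(y_a-\bar y)$ and $\sigma_a:=(s_a-\bar s)/2$. Then $|\sigma_a|\le1$, $\sum_a\sigma_a=0$ and $\frac1n\sum_a\sigma_ay_a=J(y)/2$. With $r:=(1+\rho)/2$, define
$$\hat M_{a\alpha,b\beta}(t):=\begin{cases}1& t\in[0,T)\cup[2T,3T),\\ r+(1-r)v_\alpha\sigma_b& t\in[T,2T),\\ M^*_{\alpha\beta}(t-3T)&t\ge3T.\end{cases}$$
The middle values lie in $[\rho,1]$. Inserting weight $1$ for a time $T$ between two schedules preserves (PE), which proves both claims about (PE).

On $[T,2T]$ we have
$$\dot x_{a\alpha}=r(\bar x-x_{a\alpha})+(1-r)v_\alpha S,\qquad S:=\frac1{np}\sum_{b,\beta}\sigma_bx_{b\beta}.$$
Thus $\dot S=-rS$, with $S(T)=e^{-T}J(y)/2$. Since all $X_\alpha(T)$ coincide,
$$X_\alpha(2T)-X_\beta(2T)=(1-r)Te^{-rT}S(T)\,(v_\alpha-v_\beta).$$
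These differences are multiplied by $e^{-T}$ on $[2T,3T]$. Afterwards $X$ solves the linear model with schedule $M^*$. $\square$

We will often *split* each agent into $p$ identical copies, with $M_{a\alpha,b\beta}=M_{ab}$. This changes neither the trajectories nor (PE).

**Proposition 2.2.** *We have $W(t)\le Ce^{-\gamma_*t}$. Moreover, for $M\in\mathcal P_N$ and $x=\Phi(t,s)v$,*
$$|x_i-\bar x|\le Ce^{-\rho(t-s)}|v_i-\bar v|+Ce^{-\gamma_*(t-s)}J(v). \tag{6}$$

*Proof.* Define $U(t)\le W(t)$ in the same way as $W(t)$, with $J$ in place of the final diameter. Splitting and Lemma 2.1 give $U(s+3T+t)\ge\kappa U(s)U(t)$, because $J(x)\ge J(X)$. By iteration,
$$(\kappa U(t))^k\le\kappa W\big(k(t+3T)-3T\big).$$
Taking $k$-th roots and letting $k\to\infty$, we obtain $U(t)\le Ce^{-\gamma_*t}$.

Along any solution, $|\frac d{dt}(x_i-\bar x)+\delta_i(x_i-\bar x)|\le3J(x)$. By (5) and $\gamma_*<\rho$,
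$$W(t)\le Ce^{-\rho t}+C\int_0^te^{-\rho(t-u)}U(u)\,du\le Ce^{-\gamma_*t}.$$

To prove (6), assume $\bar v=0$ and write $x=w+z$ with $w_i(t):=e^{-\int_s^t\delta_i}v_i$. Then $\dot z=-Lz+Mw/N$ and $z(s)=0$. Both $\bar w$ and every entry of $Mw/N$ are bounded by $Ce^{-\rho(t-s)}J(v)$. Duhamel's formula and the bound on $W$ give $\operatorname{diam}z(t)\le Ce^{-\gamma_*(t-s)}J(v)$, and (6) follows. $\square$

### B. The group model and its general properties

Consider $n$ infinite groups of equal mass, each with initial law $\nu$. Let $Y_a(t,\omega)$ be the position of the member of group $a$ that starts at $\omega\in K$. Given an $n\times n$ schedule, it solves
$$\partial_tY_a(t,\omega)=\frac1n\sum_{b=1}^nM_{ab}(t)\int f\big(Y_b(t,\omega')-Y_a(t,\omega)\big)\,d\nu(\omega'),\qquad Y_a(0,\omega)=\omega. \tag{7}$$
This is a Carathéodory equation in $C(K;\mathbb R^d)^n$. As for (1), the convex hull of all positions is non-increasing, so the solution is global. Groups can be split in the same way as agents.

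We denote by $\Delta(t)\le\ell$ the diameter of the set of all positions, and by $m_a(t):=\int Y_a(t,\omega)\,d\nu(\omega)$ the barycenters. By (4),
$$\dot m=-Lm+O(\Delta^2)\quad\text{entrywise}. \tag{8}$$
A group that listens only to itself, with constant positive weight, keeps its barycenter because $f$ is odd. It shrinks to that point because $\phi>0$.

**Definition 2.1.** The law $\nu$ is *neutral* (for $\phi$) if all barycenters $m_a$ are constant in time, for every $n$ and every schedule, whether or not it satisfies (PE).

**Lemma 2.2.** *If $\phi$ is constant on $[0,\ell]$, then $\nu$ is neutral. The same holds for any $\phi$ if the mean is the only point fixed by all isometries preserving $\nu$.*

*Proof.* In the first case $\dot m=-Lm$ and $m(0)=0$. In the second, let $Q$ be an isometry preserving $\nu$. It fixes the mean, so it is linear. Then $Q^{-1}Y_a(t,Q\omega)$ also solves (7), and uniqueness gives $Qm_a(t)=m_a(t)$. $\square$

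To compare (1) with (7), distribute $N$ agents into $n$ groups whose sizes differ by at most one. Let $[i]$ be the group of agent $i$, and use the weights $M_{[i][j]}$ in (1). Define
$$y_i(t):=Y_{[i]}(t,x_i(0)),\qquad \xi_i:=\frac1N\sum_jM_{[i][j]}f(y_j-y_i)-\dot y_i .$$

**Lemma 2.3.** *If $N=n$ or $N\ge n^2$, then*
$$\mathbb E|\xi_i|\le C\Delta N^{-1/2},\qquad \mathbb E\max_i|\xi_i|\le C\Delta N^{-1/4}. \tag{9}$$
*For fixed $n$, $M$ and $t$, we have $\mathcal D(t)\to\Delta(t)$ in probability as $N\to\infty$.*

*Proof.* Condition on $x_i(0)$. The terms $f(y_j-y_i)$ are then independent and bounded by $C\Delta$. By (7), the conditional mean of $\xi_i$ comes only from the term $j=i$ and from the rounding of the group sizes. It is at most $C\Delta/N$ if $N=n$, and at most $C\Delta n/N$ in general. Hence $\mathbb E|\xi_i|^4\le C\Delta^4N^{-2}$ in both cases, which implies (9).

Grönwall's inequality gives $\max_i|x_i(t)-y_i(t)|\le e^{Ct}\int_0^t\max_i|\xi_i|$, and this tends to $0$ in mean. The samples in each group become dense in $K$, so $\operatorname{diam}y(t)\to\Delta(t)$ in probability. $\square$

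**Proposition 2.3.** *If the schedule satisfies (PE) from time $s$ on, then for all initial data in $K$ and all $t\ge s$,*
$$\mathcal D(t)\le Ce^{-\gamma_*(t-s)}\mathcal D(s),\qquad \Delta(t)\le Ce^{-\gamma_*(t-s)}\Delta(s).$$

*Proof.* Let $\phi_{\min},\phi_{\max}$ be the extrema of $\phi$ on $[0,\ell]$. A solution of (1) solves a linear system with weights $M_{ij}\phi(|x_i-x_j|)$. The first argument in Proposition 2.1 shows that $\mathcal D$ contracts by the factor $1-\phi_{\min}\mu e^{-\phi_{\max}T}$ in each window. Thus $\int_s^\infty\mathcal D\le C$. By (4) and Duhamel's formula,
$$\mathcal D(t)\le W(t-s)\mathcal D(s)+C\int_s^tW(t-u)\mathcal D(u)^2\,du .$$
Use Proposition 2.2 and apply Grönwall's inequality to $e^{\gamma_*t}\mathcal D(t)$. The bound for $\Delta$ then follows from Lemma 2.3. $\square$

**Lemma 2.4.** *Suppose that all weights in (7) equal $w\in\{\rho,1\}$ from time $s$ on. Then the difference $z(t)$ between any two positions satisfies*
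$$|\dot z+wz|\le C\Delta|z|,\qquad c|z(s)|\le e^{w(t-s)}|z(t)|\le C|z(s)|, \tag{10}$$
*and $e^{wt}z(t)$ converges, uniformly over all pairs. The same holds for (1), with $\mathcal D$ in place of $\Delta$. For $w=1$ the constants depend only on $\phi$ and $\nu$.*

*Proof.* The two positions follow the same vector field, so the first inequality follows from (4). The other claims follow from it and from $\int_s^\infty\Delta\le C$. For $w=1$, Proposition 2.3 can be applied with $(\mu,T)=(1,2)$. $\square$

Let $\mathcal R$ be the closure in $C(K;\mathbb R^d)$ of the set of all profiles $Y_a(t,\cdot)$, over all $n,a,t$ and all schedules. For $X\in\mathcal R$, let $S^X_t$ be the flow on $\operatorname{conv}K$ of the field
$$V_X(x):=\int f(X(\omega)-x)\,d\nu(\omega).$$

**Lemma 2.5.** *The set $\mathcal R$ contains the identity and the zero function. If $X,Z\in\mathcal R$ and $t\ge0$, then $S^X_t\circ Z\in\mathcal R$.*

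*Proof.* The identity is the initial profile, and $0$ is the limit of a group that listens only to itself.

Two group systems can be run one after the other inside a larger one, since zero rows freeze groups and changing $n$ only rescales time. So any two attained profiles $X,Z$ are attained simultaneously by distinct groups. Letting the second listen to the first, with all other weights zero, produces $S_t^X\circ Z$. Continuous dependence extends this to the closure. $\square$

### C. Dynamics on the real line

We now prove the converse of Lemma 2.2 for $d=1$. The idea is to use a coordinate in which attraction to the origin is a dilation. In that coordinate, neutrality forces a whole arithmetic progression of moments to vanish.

**Proposition 2.4.** *Let $d=1$, and assume (H3) with $\phi$ non-constant on $[0,\ell]$. If $\nu$ is neutral, then it is symmetric.*

*Proof.* The interval $I:=\operatorname{conv}K\subset[-\ell,\ell]$ contains $0$ in its interior. Define
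$$h(x):=x\exp\int_0^x\Big(\frac1{\phi(|s|)}-1\Big)\frac{ds}s .$$
This function is odd and analytic on $[-\ell,\ell]$, with $h'>0$, $h'(0)=1$ and $h'f=h$. Since $V_0=-f$, we have $h\circ S^0_t=e^{-t}h$.

Let $\mathcal O$ be the space of functions $u$, analytic near $I$, such that $\int u\circ Z\,d\nu=0$ for all $Z\in\mathcal R$. It has three properties.

1. The identity belongs to $\mathcal O$, by neutrality.
2. If $u\in\mathcal O$ and $X\in\mathcal R$, then $V_Xu'\in\mathcal O$. To see this, differentiate $\int u\circ S_t^X\circ Z\,d\nu=0$ at $t=0$.
3. If $u\in\mathcal O$ has the expansion $u=\sum_ku_kh^k$ near $0$, then $h^k\in\mathcal O$ whenever $u_k\neq0$. Indeed, for $Z\in\mathcal R$ and all large $t$,
$$0=\int u\circ S^0_t\circ Z\,d\nu=\sum_ku_ke^{-kt}\int (h\circ Z)^k\,d\nu .$$

Set $\Lambda:=\{k\ge0:h^k\in\mathcal O\}$. Properties 1 and 3 give $1\in\Lambda$. Taking $Z=\mathrm{id}$ shows that $\Lambda$ contains only odd numbers.

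For $X\in\mathcal R$, expand $V_Xh'=\sum_jc_j(X)h^j$ near $0$. Property 2 applied to $h^k$, followed by property 3, gives
$$k\in\Lambda,\quad c_j(X)\ne0\quad\Longrightarrow\quad k+j-1\in\Lambda. \tag{11}$$
In particular, $c_j(X)=0$ for all even $j$.

**Claim.** There is an even $p\ge2$ such that $1+kp\in\Lambda$ for all $k\ge0$.

**Case 1.** Some $c_j(X)$ with $j\ge3$ is nonzero. Then (11) proves the claim with $p=j-1$.

**Case 2.** For every $X\in\mathcal R$ we have $V_Xh'=c_1(X)h$ near $0$. By analyticity, $V_X$ is then a multiple of $f$ on $I$. Take $X=S^0_t|_K$. It has mean zero and variance $\sigma_t^2>0$, and it tends to $0$ uniformly as $t\to\infty$. Taylor's formula gives
$$V_X=-f-\tfrac12\sigma_t^2f''+o(\sigma_t^2)\qquad\text{uniformly on } I.$$
So $f''$ is a limit of multiples of $f$, and therefore $f''=b^2f$ for a real or imaginary $b$. We have $b\ne0$ because $\phi$ is non-constant. Hence $f(x)=\sinh(bx)/b$ and $h(x)=\frac2b\tanh\frac{bx}2$. Near $0$,
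$$x=\sum_{k\ge0}\frac{(b/2)^{2k}}{2k+1}\,h(x)^{2k+1}.$$
All these coefficients are nonzero, so properties 1 and 3 prove the claim with $p=2$.

By the claim, $\int h\,P(h^p)\,d\nu=0$ for every polynomial $P$. The function $h^p$ is even and strictly increasing in $|x|$. By Weierstrass' theorem, $\int h\chi\,d\nu=0$ for every even continuous $\chi$ on $[-\ell,\ell]$. The choice $\chi=x^{2k+1}/h$ shows that all odd moments of $\nu$ vanish. Since $\nu$ has compact support, it is symmetric. $\square$

## III. PROOF OF THEOREMS 1.1 AND 1.2

We first prove the two parts of Theorem 1.2, and then specialize to $d=1$.

### A. Proof for neutral laws

Let $M\in\mathcal P_N$, and consider (7) with $n=N$ and the same schedule. All barycenters vanish, so $\partial_tY_i=-\delta_iY_i+O(\Delta^2)$. By (5),
$$\Delta(t)\le Ce^{-\rho t}+C\int_0^te^{-\rho(t-s)}\Delta(s)^2\,ds .$$
Proposition 2.3 gives $\int_0^\infty\Delta\le C$, so Grönwall's inequality yields
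$$\Delta(t)\le Ce^{-\rho t}. \tag{12}$$

The error $z_i:=x_i-y_i$ solves $\dot z=-Lz+F$ with $z(0)=0$. By (4) and Proposition 2.3,
$$|F_i|\le|\xi_i|+Ce^{-\gamma_*t}\frac1N\sum_j|z_j-z_i| .$$
Together with (9) and (12), this gives
$$\mathbb EJ(F)\le Ce^{-\gamma_*t}\,\mathbb EJ(z)+CN^{-1/2}e^{-\rho t}, \tag{13}$$
$$\mathbb E\operatorname{diam}F\le Ce^{-\gamma_*t}\,\mathbb E\operatorname{diam}z+CN^{-1/4}e^{-\rho t}. \tag{14}$$

We apply (6) to $z(t)=\int_0^t\Phi(t,s)F(s)\,ds$ in two ways. Averaging over $i$ gives
$$J(z(t))\le C\int_0^te^{-\gamma_*(t-s)}J(F(s))\,ds.$$
By (13), $\gamma_*<\rho$ and Grönwall's inequality, $\mathbb EJ(z)\le CN^{-1/2}e^{-\gamma_*t}$. Using (13) again, $\int_0^\infty e^{\gamma_*s}\,\mathbb EJ(F(s))\,ds\le CN^{-1/2}$.

Now take the maximum over $i$ instead. By (14), the function $u(t):=e^{\rho t}\,\mathbb E\operatorname{diam}z(t)$ satisfies
$$u(t)\le C\int_0^te^{-\gamma_*s}u(s)\,ds+CtN^{-1/4}+CN^{-1/2}e^{(\rho-\gamma_*)t}.$$
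We have $2tN^{-1/4}\le1+t^2N^{-1/2}$ and $t^2\le Ce^{(\rho-\gamma_*)t}$. Grönwall's inequality then gives $u(t)\le C(1+N^{-1/2}e^{(\rho-\gamma_*)t})$. Since $\mathcal D\le\Delta+\operatorname{diam}z$, this proves (3).

Let $t_\varepsilon:=\rho^{-1}\log(1/\varepsilon)$. For $N\ge\varepsilon^{-2}$, Markov's inequality and (3) give
$$\mathbb E\tau_\varepsilon\le t_\varepsilon+\frac1\varepsilon\int_{t_\varepsilon}^\infty\mathbb E\mathcal D(t)\,dt\le t_\varepsilon+C.$$
For the lower bound, take all weights equal to $\rho$. Lemma 2.4 gives $\mathcal D(t)\ge ce^{-\rho t}\mathcal D(0)$, and $\mathcal D(0)\ge\ell/2$ with probability tending to $1$. Hence $\mathbb E\tau_\varepsilon\ge t_\varepsilon-C$ for large $N$. This proves part (a).

### B. Proof for non-neutral laws

Proposition 2.3 gives $\tau_\varepsilon\le\gamma_*^{-1}\log(1/\varepsilon)+C$ for all initial data in $K$. It remains to construct slow schedules.

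If a schedule for (7) has all weights equal to $1$ for large times, then by Lemma 2.4 the limit
$$\Theta:=\lim_{t\to\infty}e^t\big(m_1(t)-m_2(t)\big)$$
exists. We call such a schedule *separating* if $\Theta\ne0$.

**Step 1: a separating schedule exists.** Since $\nu$ is not neutral, some schedule brings the barycenter of some group, say group 1, to a point $m^*\ne0$. We add an idle group, labelled 2, whose barycenter stays at $0$. This only rescales time.

Next we let each group listen only to itself, until a time $T_0$ at which every group has diameter at most $\eta$. After $T_0$ we set all weights equal to $1$. Apply (10) within groups 1 and 2, and to one pair of positions across them. This gives
$$e^{t-T_0}|m_1(t)-m_2(t)|\ge c(|m^*|-2\eta)-2C\eta ,$$
which is positive for small $\eta$.

The resulting schedule $M^1$ is separating, and $T_0$ depends only on $\phi$ and $\nu$. If $T-\mu>T_0$, then $M^1$ satisfies (PE).

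**Step 2: under (H3), some separating schedule satisfies (PE), for any $\mu<T$.** For $\theta\in[0,1]$, let $M^\theta_{ab}:=1-\theta(1-M^1_{ab})$, and let $\Theta(\theta)$ be the corresponding limit. We claim that $\Theta$ is real analytic on $[0,1]$.

By (H3), $\phi(r)$ is an analytic function of $r^2$. So $f$ extends holomorphically to a complex neighborhood of the real ball of radius $\ell$, and (4) holds in a small complex ball. After time $T_0$, the first inequality in (10) therefore holds for complex solutions too, as long as $\Delta\le\eta_0$. Here $\eta_0>0$ is small, and we choose it so that $C\eta_0\le1/2$.

Fix $\theta_0\in[0,1]$ and a time $s\ge T_0$ at which its solution has $\Delta(s)<\eta_0$. For complex $\theta$ near $\theta_0$, the solution exists on $[0,s]$, is holomorphic in $\theta$, and still has $\Delta(s)<\eta_0$. The inequality $|\dot z+z|\le C\Delta|z|$ then gives
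$$\Delta(t)\le\eta_0e^{-(t-s)/2},\qquad t\ge s,$$
so the solution is global. The same inequality now shows that $e^tz(t)$ converges, uniformly in $\theta$ and in the pair of positions. Hence $\Theta$ is holomorphic near $\theta_0$, as claimed.

Since $\Theta(1)\neq0$, there is $\theta\in(0,1-\rho]$ with $\Theta(\theta)\ne0$. All entries of $M^\theta$ are then at least $\rho$, so (PE) holds.

**Step 3: separation yields the worst-case rate.** Fix a separating $M\in\mathcal P_n$, given by Step 1 or Step 2. For a time $s$ to be chosen, set $y_a:=m_a(s)\cdot\Theta/|\Theta|$. For all large $s$, Lemma 2.4 and the definition of $\Theta$ give
$$\Delta(s)\le Ce^{-s},\qquad J(y)\ge|y_1-y_2|/n\ge ce^{-s}.$$

Let $t\ge0$. Since $W(t)\ge e^{-\gamma_*t}$, there are $p$, $M^*\in\mathcal P_p$ and $v\in[0,1]^p$ with $\operatorname{diam}\Phi^*(t,0)v\ge\frac12e^{-\gamma_*t}$. Split each group into $p$ copies. Follow $M$ up to time $s$, and then the schedule $\hat M$ of Lemma 2.1. The combined schedule satisfies (PE).

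Put $t':=s+3T+t$. We compare the projected barycenters with the linear model, using (8) and Propositions 2.2 and 2.3:
$$\Delta(t')\ge\frac\kappa2J(y)e^{-\gamma_*t}-C\int_s^{t'}e^{-\gamma_*(t'-u)}\big(e^{-\gamma_*(u-s)}\Delta(s)\big)^2du\ge\big(ce^{-s}-Ce^{-2s}\big)e^{-\gamma_*t}.$$
The constants do not depend on $s$, $t$ or $p$. Fix $s$ so that the last bracket is a positive number $c_1$. Since $\Delta$ is non-increasing, for each $t$ we have found a schedule satisfying (PE) with $\Delta(t)\ge c_1e^{-\gamma_*t}$.

For $\varepsilon<c_1/2$, choose $t=\gamma_*^{-1}\log(c_1/(2\varepsilon))$, so that $\Delta(t)\ge2\varepsilon$. By Lemma 2.3, the corresponding systems of $N$ agents satisfy $\mathbb P(\tau_\varepsilon>t)\to1$. Hence, for large $N$,
$$\sup_{M\in\mathcal P_N}\mathbb E\tau_\varepsilon\ge\gamma_*^{-1}\log(1/\varepsilon)-C.$$
Larger values of $\varepsilon$ are covered by increasing $C$. This proves part (b).

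### C. Proof in $\mathbb R$

Let $d=1$ and assume (H1)–(H3). By Lemma 2.2 and Proposition 2.4, $\nu$ is neutral exactly when $\phi$ is constant on $[0,\ell]$ or $\nu$ is symmetric. Theorem 1.1 now follows from Theorem 1.2 with $T_0=0$. $\square$

## IV. EXAMPLES

In this section we illustrate Theorem 1.1 and show the role of its hypotheses.

**A tilted uniform law.** Let $\phi(r)=(1+r^2)^{-\beta}$ with $\beta>0$, and let $\mu\le T/2$. Let $\nu$ have density $1+\eta(2x-1)$ on $[0,1]$. For $\eta=0$ the average rate is $\mu/T$. For every $0<|\eta|\le1$ it is $\gamma_*$, and (2) with $n=4$ gives
$$\frac\mu T\,e^{-T}\le\gamma_*\le\frac\mu T\cdot\frac4{3+e^{T/32}} .$$
The average rate is therefore discontinuous at the uniform law. For fixed $T$, both rates are of order $\mu$, so the slope of a log-log plot against $\mu$ does not distinguish them.

**Smoothness cannot replace analyticity.** Let $\nu$ have mass $1/4$ at each of $\pm1$. Let the remaining mass be centered, asymmetric and supported in $[-\frac12,\frac12]$. Take a smooth positive $\phi$ that equals $1$ on $[0,\frac32]$ and is non-constant on $[0,2]$.

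Consider profiles with $Y_a(\pm1)=\pm r_a$ and $Y_a(\omega)=s_a\omega$ for $|\omega|\le\frac12$, where $|r_a|,|s_a|\le1$. Every interaction involving an inner point is linear, and the other interactions are symmetric. So (7) preserves this form, and $\nu$ is neutral although it is not symmetric.

**Higher dimension.** In any dimension, neutrality gives $\int S^0_t\,d\nu=0$ by Lemma 2.5. Differentiating at $t=0$ shows that a centered law is non-neutral whenever $\int\phi(|x|)\,x\,d\nu\ne0$.

Symmetry, however, is no longer necessary for neutrality. Cohn, Elkies, Kumar and Schürmann [13, Section 3] obtain from a strongly regular graph a set of 25 unit vectors in $\mathbb R^{12}$ with mean zero and no nontrivial symmetry. For each vector $\omega$ of the set and each $u$, the vectors $\omega'$ with $\omega\cdot\omega'=u$ sum to a multiple of $\omega$. Their number $n_u$ does not depend on $\omega$, so this sum is $un_u\omega$.

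For the uniform law on this set, (7) therefore preserves the form $Y_a=r_a(t)\,\omega$. This law is neutral for every $\phi$ satisfying (H2), so the classification in Theorem 1.1 does not extend to all dimensions.

## V. CONCLUSIONS AND FUTURE DIRECTIONS

We have shown that, for large populations on the real line and under (H1)–(H3), persistent excitation guarantees the uniformly reduced rate on average exactly when the dynamics is linear or the initial law is symmetric. Otherwise, random initial data do not improve on the worst-case rate.

Several questions remain. We have bounded $\gamma_*$ in (2) but have not computed it. We have not classified neutral laws for $d\ge2$, nor treated the rescaled weights also considered in [1]. Our slow schedules use one-way links, so the dichotomy under the constraint $M_{ij}=M_{ji}$ is open. Finally, the average rate describes large populations, and we make no sharp claim for a fixed small size such as the ten agents simulated in [1].

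## REFERENCES

[1] F. Ancona, M. Bentaibi, F. Rossi, "Consensus under Persistence Excitation," arXiv:2403.07549.

[2] F. Ancona, M. Bentaibi, F. Rossi, "Consensus and flocking under communication failure," arXiv:2407.10306.

[3] F. Ancona, M. Bentaibi, F. Rossi, "Exponential convergence of multiagent systems with lack of connection," arXiv:2510.11334.

[4] B. Bonnet, É. Flayac, "Consensus and flocking under communication failures for a class of Cucker–Smale systems," *Systems & Control Letters*, vol. 152, 104930, 2021.

[5] C. Cicolani, E. Continelli, C. Pignotti, "Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs," arXiv:2608.27263.

[6] Y. Chitour, P. Mason, D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," arXiv:2006.02935.

[7] A. Olshevsky, J. Tsitsiklis, "Degree fluctuations and the convergence time of consensus algorithms," arXiv:1104.0454.

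[8] D. Elboim, Y. Peres, R. Peretz, "The edge-averaging process on graphs with random initial opinions," arXiv:2504.19942.

[9] J. Zuo, "Edge-averaging dynamics on finite graphs: moment dependence," arXiv:2605.08783.

[10] S. Delattre, G. Giacomin, E. Luçon, "A note on dynamical models on random graphs and Fokker–Planck equations," arXiv:1607.05224.

[11] A.-S. Sznitman, "Topics in propagation of chaos," *Lecture Notes in Mathematics*, vol. 1464, Springer, 1991.

[12] R. Hermann, A. J. Krener, "Nonlinear controllability and observability," *IEEE Transactions on Automatic Control*, vol. 22, pp. 728–740, 1977.

[13] H. Cohn, N. D. Elkies, A. Kumar, A. Schürmann, "Point configurations that are asymmetric yet balanced," *Proceedings of the AMS*, vol. 138, pp. 2863–2872, 2010.
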